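\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathcal E}
\newcommand{\OE}{\overline{\mathcal E}}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CF}{\mathcal F}
\newcommand{\CP}{\mathcal P}
\newcommand{\GX}{\mathsf X}
\newcommand{\GY}{\mathsf Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cran}{\mathcal C^{\mathrm{ran}}}
\newcommand{\Cdet}{\mathcal C^{\mathrm{det}}}
\newcommand{\Spread}{\operatorname{Spread}}
\newcommand{\diam}{\operatorname{diam}}

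\begin{document}

\title[Optimal complexity of min-max problems]{The optimal zero-order complexity of nonconvex-nonconcave min-max problems with finitely many best-response branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, in fixed dimension and up to logarithmic factors, how many function evaluations are needed to find a global min-max point of a Lipschitz objective on $[0,1]^{d_1}\times[0,1]^{d_2}$ when the best response lies on $m$ unknown branches with a given concave modulus of continuity. The best response may jump between branches arbitrarily, and no convexity, differentiability or growth condition is imposed. For a fixed number of Lipschitz branches, accuracy $\eps$ costs $\eps^{-\max\{d_1,d_2\}}$ evaluations, as much as a single global minimization. Without such structure it costs $\eps^{-(d_1+d_2)}$. The optimal cost is attained by a randomized two-population particle method, which needs to know neither the number of branches nor their regularity and which certifies its output. We also show that for deterministic methods the exact exponent is $\max\{d_1,\,d_2+(1-1/m)d_1\}$. Randomness therefore gives a polynomial gain when $m\ge2$ and $d_1<md_2$, which it never does in Lipschitz minimization.
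\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $\CX=[0,1]^{d_1}$ and $\CY=[0,1]^{d_2}$. We write $|\cdot|$ for the maximum norm, and also for the cardinality of a finite set. The subject of this paper is the sequential problem
\[
\min_{x\in\CX}\OE(x),\qquad \OE(x):=\max_{y\in\CY}\E(x,y),
\]
in which the second player moves after seeing $x$. The objective is available only through its values. It is Lipschitz with a known constant, which we normalize so that
\begin{equation}\label{lip}
|\E(x,y)-\E(x',y')|\le|x-x'|+|y-y'|.
\end{equation}

\begin{definition}
A pair $(\hat x,\hat y)$ is an \emph{$\eps$-solution} if $\OE(\hat x)\le\min\OE+\eps$ and $\E(\hat x,\hat y)\ge\OE(\hat x)-\eps$.
\end{definition}

Minimizing a Lipschitz function of $d$ variables to accuracy $\eps$ takes of order $\eps^{-d}$ evaluations, with or without randomization \cite{NY,Novak}. Nesting two such searches gives an $\eps$-solution at cost $\eps^{-(d_1+d_2)}$. \emph{Checking} a solution is much cheaper. It is enough to exhibit one good reply to each point of a grid in $\CX$ and to scan all replies to $\hat x$, which takes of order $\eps^{-d_1}+\eps^{-d_2}$ evaluations. The whole difference is the cost of finding the replies.

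Methods with two populations try to lower this cost by reusing, for one value of $x$, replies found for others. In the consensus-based method of Borghi, Huang and Qiu \cite{BHQ}, one population in $\CY$ serves all the particles in $\CX$. Their convergence theorem assumes that the best response $\bar y(x)=\arg\max_y\E(x,y)$ is unique and Lipschitz. They note that their experiments point to a weaker hypothesis, or to none. In fact, two of their three benchmarks have a best response that jumps at the solution.

\begin{example}\label{ex:A}
Problem A of \cite{BHQ} is $\E(x,y)=f(x)+10xy-f(y)$ on $[-4,4]^2$, with $f(z)=z^4-10z^2+9$. For $x>0$ the best response is the root $y>\sqrt5$ of $f'(y)=10x$. Since $f''\ge40$ there, it is Lipschitz in $x$. The case $x<0$ is symmetric. So the best response has two Lipschitz branches, and it jumps from one to the other at $x=0$.
\end{example}

We therefore work with the following classes. A \emph{modulus} is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$ on $[0,1]$.

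\begin{definition}\label{def:class}
An objective belongs to $\CF(m,\omega)$ if it satisfies \eqref{lip} and there are maps $f_1,\dots,f_m:\CX\to\CY$, called \emph{branches}, such that for all $x,x'\in\CX$ and all $c$,
\[
|f_c(x)-f_c(x')|\le\omega(|x-x'|),\qquad \OE(x)=\max_{1\le c\le m}\E(x,f_c(x)).
\]
We denote by $\Cran(\eps)$ the least number of evaluations with which some randomized method returns an $\eps$-solution with probability at least $2/3$ for every $\E\in\CF(m,\omega)$. The deterministic counterpart is $\Cdet(\eps)$.
\end{definition}

The branches are unknown, and so are the sets on which each of them is optimal. These sets are arbitrary, and there may be any number of further maximizers or near-maximizers. The hypothesis of \cite{BHQ} falls under the case $m=1$, $\omega(s)=Ls$. After rescaling, Example \ref{ex:A} has $m=2$. More generally, suppose that $\E$ is $C^2$ and that all global maximizers of each $\E(x,\cdot)$ are interior and nondegenerate. Then the implicit function theorem and compactness give finitely many Lipschitz branches.

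Three questions arise. Does a regular best response make the problem cheaper than two nested searches? Does the gain survive jumps? Is the noise in particle methods needed to obtain it?

\subsection{Literature review}

Gradient dynamics can cycle or settle at spurious points \cite{HMC}. In high dimension even stationary points of min-max problems require exponentially many queries \cite{BCCH}. Among derivative-free approaches, coevolutionary heuristics are discussed in \cite{AlD}. Consensus-based methods exist for saddle points \cite{HQR}, sequential min-max problems \cite{BHQ}, and bi-level or multi-level problems \cite{Chao,HHKK}. Their mean-field approximation has been quantified in \cite{BDEZ,HW}. This line of work analyzes particular dynamics and does not identify the least possible number of evaluations.

For a single global optimization, sharp bounds are classical \cite{NY,Novak}, and instance-dependent versions are given in \cite{BCG,Munos}. The tree search of \cite{EXOTIC} computes global min-max values when one of the two problems is convex or concave. Lipschitz maps from contexts to actions also serve as a comparison class in bandit problems \cite{CGGG,EG}. The bound in \cite{CGGG} for bandit feedback is governed by the sum of the two dimensions.

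On the discrete side, Knuth and Moore \cite{KM} showed that alpha-beta pruning examines about the square root of the number of leaves of a game tree, provided that the best move is always tried first. Strict saddle points of a matrix \cite{Bien} and row maxima of a totally monotone matrix \cite{SMAWK} can be found from few entries. Both results use order structure that is absent here. The closest geometric work is that of Kupavskii, Pach and Tardos \cite{KPT}, who ask how many prescribed abscissae are needed to come close to the graph of every Lipschitz map. When the domain has dimension at most that of the target, they find that the dimension of the target sets the threshold, for one-dimensional domains and for evenly spread abscissae. Their problem is nonadaptive and has a single branch.

Our method borrows three ideas. Retrying a refutation that worked in a similar position is the killer heuristic of computer chess \cite{AN}. Passing good candidates to neighbors and perturbing them at all dyadic scales is the idea of PatchMatch \cite{PM}. Reducing optimization to threshold tests through random pivots is standard, see \cite{Chan}. The new ingredients are the rule that allocates trials to lineages, its analysis, and the deterministic sweep in the Appendix.

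\subsection{Contribution}

The main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that, for every $m$, every modulus $\omega$ and every $\eps\le1/64$,
\begin{equation}\label{main}
c\,\Phi(\eps)\le\Cran(\eps)\le C\,\Phi(\eps)\log^8(1/\eps),
\end{equation}
where $c,C>0$ depend only on $d_1,d_2$, and
\begin{equation}\label{Phi}
\Phi(\eps):=\max_{\eps\le s\le1}\ \min\big\{ms^{-d_1},\,\eps^{-d_1}\big\}\cdot\min\big\{m(\omega(s)/\eps)^{d_2},\,\eps^{-d_2}\big\}.
\end{equation}
The first factor counts the independent pieces of the best response at scale $s$. The second is the cost of locating one piece. For a fixed number of H\"older branches we also find the deterministic exponent (Theorem \ref{thm:det}). With $m$, $L\ge1$ and $\theta\in(0,1]$ fixed, the complexity is $\eps^{-\gamma}$ up to logarithmic factors, where $\gamma$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
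\begin{tabular}{l|c|c}
best response & randomized & deterministic\\ \hline
$m$ branches, $\omega(s)=Ls$ & $\max\{d_1,d_2\}$ & $\max\{d_1,\ d_2+(1-\frac1m)d_1\}$\\
$m$ branches, $\omega(s)=Ls^\theta$ & $d_1+d_2-\min\{d_1,\theta d_2\}$ & $d_1+d_2-\min\{\frac{d_1}m,\theta d_2\}$\\
no hypothesis & $d_1+d_2$ & $d_1+d_2$
\end{tabular}
\end{center}

This answers the three questions. A Lipschitz best response alone makes a solution nearly as cheap to find as to check. For $d_1=d_2=d$ the cost drops from $\eps^{-2d}$ to its square root. The gain survives arbitrary jumps among a fixed number of branches, but not the removal of the hypothesis: for $d_1=d_2=d$ and $\omega(s)=s$ one has $\Phi=\min\{m^2\eps^{-d},\eps^{-2d}\}$. Finally, with two Lipschitz branches and $d_1=d_2=d$, every deterministic method needs of order $\eps^{-3d/2}$ evaluations, so noise is essential.

The upper bound follows from an estimate that holds for every objective satisfying \eqref{lip} (Theorem \ref{thm:inst}). We also obtain a faster rate under growth conditions like those of \cite{BHQ} (Corollary \ref{cor:growth}). For games of any fixed depth, with moves of equal dimension and finitely many Lipschitz branches of best replies, we reach the Knuth--Moore bound up to logarithms (Corollary \ref{cor:depth}).

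The method that attains these bounds is new, and we make no claim about the cost of the dynamics of \cite{BHQ}. All results concern evaluation counts in fixed dimension, and the powers of the logarithm are not optimized.

Section \ref{sec:dyn} describes the particle system and Section \ref{sec:conv} analyzes it. Section \ref{sec:lower} contains the lower bounds. The deterministic method is given in the Appendix.

\section{The particle dynamics}\label{sec:dyn}

Fix $\eps\in(0,1]$. Let $J$ be the least integer with $h:=2^{-J}\le\eps/6$, so that $h>\eps/12$. Divide $\CX$ and $\CY$ into cubes of side $h$, and let $\GX$ and $\GY$ be the sets of their centers. These have cardinalities $N_1=2^{Jd_1}$ and $N_2=2^{Jd_2}$. A \emph{cell of level $j$}, for $0\le j\le J$, is the set of points of $\GX$ in a dyadic cube of side $2^{-j}$. The cell of level $j$ that contains $x$ is $Q_j(x)$. The \emph{children} of a cell are the $2^{d_1}$ cells of the next level inside it.

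We allow each evaluation to be wrong by at most $h$. The error may depend on the past, but not on future random choices.

One \emph{$X$-particle} is placed at each point of $\GX$. These particles do not move, and they die when they are refuted. The \emph{$Y$-particles} are the replies tried against them, and these reproduce when they succeed. The method keeps an incumbent pair $(\hat x,\hat y)$ with observed value $u$, where initially $u=+\infty$.

\smallskip\noindent\textbf{Trials.} A trial of a pair $(x,y)\in\GX\times\GY$ is a \emph{hit} if $x$ is alive and the evaluation of $\E(x,y)$ returns at least $u-3h$. A hit kills $x$. Any other trial has no effect.

\smallskip\noindent\textbf{Rounds.} A round has an integer budget $B$. Let $R$ be the set of particles alive when the round starts, and put $\kappa=\lceil B/|R|\rceil$. Both stay fixed during the round.
\begin{enumerate}[(R1)]
\item Draw a \emph{pivot} $p$ uniformly from $R$ and evaluate $\E(p,y)$ for all $y\in\GY$. If the largest returned value $u_p$ is less than $u$, set $u=u_p$ and make the corresponding pair the incumbent.
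\item Repeat $B$ times: draw $(x,y)$ uniformly from $R\times\GY$ and try it. If it is a hit, call $\Spread(x,y,0)$.
\end{enumerate}

\smallskip\noindent\textbf{Reproduction.} The call $\Spread(x,y,j)$ has \emph{level} $j$ and \emph{seed} $(x,y)$. It returns the number of particles killed during the call, plus one for $x$. If $j=J$ it simply returns $1$. Otherwise it proceeds as follows.
\begin{enumerate}[(S1)]
\item Set $g=\Spread(x,y,j+1)$.
\item While this step has made fewer than $\kappa g$ trials, do the following. Draw $x'$ uniformly from $R\cap Q_j(x)$ and, independently, $i$ uniformly from $\{0,\dots,J\}$. Draw $y'$ uniformly from $\{y'\in\GY:|y'-y|\le2^{-i}\}$. Try $(x',y')$. If it is a hit, add $\Spread(x',y',j+1)$ to $g$.
\item Return $g$.
\end{enumerate}
The trials made directly in (S2), as opposed to those made in subcalls, are the call's \emph{own} trials.

\smallskip\noindent\textbf{Schedule.} Start with $B=N_1+N_2$, and double $B$ after each block of $30(d_1J+2)$ rounds. Stop when a round leaves no $X$-particle alive, and return $(\hat x,\hat y)$ and $u$.

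\smallskip
A successful reply thus spreads from the finest scale to the coarsest, and each kill pays for $\kappa$ further trials at each level. A lineage that follows a true branch clears a small cell, and the proceeds pay for the search in the next larger one. A lineage that follows a misleading reply may die out, but its cost is proportional to the number of particles it killed. The method never has to tell the two apart.

\section{Global convergence and complexity}\label{sec:conv}

In this section $\E$ is any function satisfying \eqref{lip}. Unless otherwise stated, $C$ denotes constants that depend only on $d_1,d_2$. We first define the quantity that controls the cost.

A \emph{reply map} is a map $\varphi:\GX\to\GY$ with $\E(x,\varphi(x))\ge\OE(x)-h$ for all $x$. Rounding a best response to the grid gives one. Let $\CP$ be a partition of $\GX$ into sets that we call \emph{patches}. For $P\in\CP$, let $j_P$ be the largest level at which $P$ lies in a single cell. We say that $P$ is \emph{active} in a cell $Q$ if $Q$ meets $P$ and has level at least $j_P$. In that case we put
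\[
b(Q,P):=\big(1+h^{-1}\diam\varphi(P\cap Q)\big)^{d_2}.
\]
Define
\begin{equation}\label{Lambda}
\Lambda:=\min_{\varphi,\CP}\Bigg\{|\CP|\,N_2+\sum_{Q}\Big(\sum_{P\text{ active in }Q}b(Q,P)^{1/2}\Big)^2\Bigg\},
\end{equation}
where $Q$ runs over the cells of all levels. Each cell of level $J$ contributes $1$, so $\Lambda\ge N_1+N_2$.

\begin{lem}\label{lem:basic}
When the method stops, $(\hat x,\hat y)$ is an $\eps$-solution and $|u-\min\OE|\le\eps$. A round with budget $B$ uses at most $(2J+2)B$ evaluations.
\end{lem}

\begin{proof}
The value $u$ never increases, and every $x\in\GX$ has been killed by a hit. Hence $\OE\ge u-4h$ on $\GX$, and $\min\OE\ge u-9h/2$. The scan of $\hat x$ in (R1) gives $\OE(\hat x)\le u+3h/2$ and $\E(\hat x,\hat y)\ge u-h$. Since $6h\le\eps$, the first assertion follows.

A call of level $j<J$ that returns $g$ makes $\kappa g$ own trials. Distinct calls of the same level count disjoint sets of killed particles. So there are at most $\kappa|R|\le B+N_1\le2B$ own trials at each of the $J$ levels. Steps (R1) and (R2) add at most $N_2+B\le2B$ evaluations.
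\end{proof}

The core of the analysis is that a round whose budget is slightly above $\Lambda$ kills a fixed fraction of the population. Fix $\varphi$ and $\CP$ that attain the minimum in \eqref{Lambda}, and set
\[
\delta:=\frac1{8J},\qquad \Gamma:=4^{d_2}(J+1)\delta^{-2}\log(8JN_1),\qquad B_*:=64\cdot4^{d_1}\,\Gamma J\Lambda .
\]
Note that $256J\Lambda\le B_*\le CJ^5\Lambda$. Until the end of the proof of Proposition \ref{prop:round}, we consider a round with $B\ge B_*$. We condition on everything up to the end of (R1), and we assume that
\begin{equation}\label{K}
K:=\{x\in R:\OE(x)\ge\OE(p)\}\quad\text{satisfies}\quad|K|\ge|R|/2 .
\end{equation}
If $x\in K$ is alive, then a trial of $(x,\varphi(x))$ is a hit. Indeed, it returns at least $\OE(p)-2h\ge u_p-3h\ge u-3h$.

We first discard the parts of $K$ that are too thin to pay for their own search. For a cell $Q$ of level less than $J$ and a patch $P$ active in $Q$, let
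\[
\tau(Q,P):=\big(\Gamma\,b(Q,P)\,|R\cap Q|/\kappa\big)^{1/2}.
\]

\begin{lem}\label{lem:core}
There is a set $G\subset K$ with $|G|\ge3|R|/8$ such that, for every such pair $(Q,P)$ and every child $Q'$ of $Q$, the set $G\cap P\cap Q'$ is either empty or has at least $\tau(Q,P)$ elements.
\end{lem}

\begin{proof}
Start with $G=K$. While some triple $(Q,P,Q')$ violates the conclusion, delete $G\cap P\cap Q'$ from $G$. Each triple is used at most once. We have $\sum_Q|R\cap Q|=J|R|$, where the sum is over cells of level less than $J$. By the Cauchy--Schwarz inequality and $\kappa\ge B/|R|$, the number of deleted points is at most
\[
2^{d_1}\Big(\frac\Gamma\kappa\Big)^{1/2}\sum_Q|R\cap Q|^{1/2}\sum_Pb(Q,P)^{1/2}
\le2^{d_1}\Big(\frac{\Gamma J|R|\Lambda}\kappa\Big)^{1/2}
\le2^{d_1}|R|\Big(\frac{\Gamma J\Lambda}B\Big)^{1/2}\le\frac{|R|}8 .\qedhere
\]
\end{proof}

Write $G_P=G\cap P$. Misleading replies can kill the particles that a true lineage would need in order to grow. We control this with a dyadic maximal function. Let $\lambda_j:=\frac12+2\delta j\in[\frac12,\frac34]$. At a given moment, call $x\in G_P$ \emph{$j$-fresh} if, for every $i\ge j$, at most a fraction $\lambda_j$ of $G_P\cap Q_i(x)$ is dead. A $j$-fresh particle is alive (take $i=J$), and it is $i$-fresh for all $i\ge j$. For every cell $Q$ of level at most $j$,
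\begin{equation}\label{maximal}
\big|\{x\in G_P\cap Q:\ x\text{ is not $j$-fresh}\}\big|\le\lambda_j^{-1}\,\big|\{x\in G_P\cap Q:\ x\text{ is dead}\}\big| .
\end{equation}
Indeed, the particles counted on the left lie in the maximal cells $Q''\subset Q$ of level at least $j$ for which more than a fraction $\lambda_j$ of $G_P\cap Q''$ is dead, and these cells are disjoint.

A trial $(x,y)$ is \emph{$j$-good} if $x\in G$ is $j$-fresh just before it and $y=\varphi(x)$. Such a trial is a hit. A call $\Spread(x,y,j)$ with $x\in P$ is \emph{good} if $j\ge j_P$ and its seed was a $j$-good trial.

\begin{proposition}\label{prop:spread}
With probability at least $7/8$, every good call $\Spread(x,y,j)$ of the round returns at least $\delta\,|G_P\cap Q_j(x)|$, where $P$ is the patch of $x$.
\end{proposition}

\begin{proof}
Consider a good call of level $j<J$. Put
\[
Q=Q_j(x),\qquad M=|G_P\cap Q|,\qquad \tau=\tau(Q,P),\qquad b=b(Q,P).
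\]
Lemma \ref{lem:core}, applied to the child containing $x$, gives $M\ge\tau$. Say that an own trial of this call is \emph{useful} if it is $(j+1)$-good and its particle belongs to $P$.

\emph{Step 1: useful trials are likely while $g<\delta M$.} Just before the seed, at most $\lambda_jM$ particles of $G_P\cap Q$ were dead. When an own trial is drawn, exactly $g$ more particles have died in the whole population. If $g<\delta M$, then fewer than $(\lambda_{j+1}-\delta)M$ particles of $G_P\cap Q$ are dead. By \eqref{maximal}, at least $\delta M\ge\delta\tau$ of its particles are then $(j+1)$-fresh.

Let $r=\diam\varphi(P\cap Q)$. Since $y=\varphi(x)$, we have $|\varphi(x')-y|\le r$ for all $x'\in P\cap Q$. The smallest available radius $2^{-i}\ge r$ is at most $\max\{2r,h\}$. The ball of this radius around $y$ contains at most $(3+4r/h)^{d_2}\le4^{d_2}b$ points of $\GY$. So, given the past, an own trial made while $g<\delta M$ is useful with probability at least
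\[
\pi:=\frac{\delta\tau}{|R\cap Q|}\cdot\frac1{(J+1)\,4^{d_2}\,b}.
\]

\emph{Step 2: long waits do not occur.} Let $T=\lceil\kappa\delta\tau\rceil$. The seed of the call, and each of its useful trials, opens a \emph{window} consisting of the call's next $T$ own trials. A window \emph{stalls} if all these trials take place, all are made while $g<\delta M$, and none is useful. Given the past at its opening, a window stalls with probability at most
\[
(1-\pi)^T\le\exp(-\pi\kappa\delta\tau)=\exp\Big(-\frac{\delta^2\Gamma}{(J+1)4^{d_2}}\Big)=\frac1{8JN_1}.
\]
Each window is opened by a kill, and each kill opens at most one window at each level. Hence all good calls of the round together open at most $JN_1$ windows. With probability at least $7/8$, none of them stalls.

\emph{Step 3: conclusion.} Suppose that no window stalls. We use downward induction on $j$. The case $j=J$ is trivial. Let $j<J$. The subcalls launched by the seed and by the useful trials are good calls of level $j+1$. By the induction hypothesis and Lemma \ref{lem:core}, each of them returns at least $\delta\tau$. So each raises the allowance $\kappa g$ in (S2) by an integer that is at least $T$. Consequently, all $T$ trials of every window take place. The last window of the call contains no useful trial. If the call returned $g<\delta M$, that window would stall.
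\end{proof}

\begin{proposition}\label{prop:round}
With probability at least $3/4$, the round kills at least $|R|/16$ particles.
\end{proposition}

\begin{proof}
Call a patch \emph{large} if $|G_P|\ge|R|/(8|\CP|)$. The other patches contain at most $|R|/8$ points of $G$ in total. Suppose that fewer than $|R|/16$ particles of $R$ are dead. Summing \eqref{maximal} over the patches, with $j=0$, shows that at most $|R|/8$ points of $G$ are not $0$-fresh. Hence at least $|R|/8$ points of $G$ are $0$-fresh and lie in large patches. The next trial of (R2) is then a $0$-good trial in a large patch with conditional probability at least $1/(8N_2)$.

Through (S1), such a trial launches a good call of level $j_P$. On the event of Proposition \ref{prop:spread}, this call accounts for at least $\delta|R|/(8|\CP|)$ kills. Thus $4J|\CP|$ such trials account for at least $|R|/16$ kills.

Consider the number of trials of (R2) needed until either there have been $4J|\CP|$ such trials or $|R|/16$ particles are dead. It is dominated by a sum of $4J|\CP|$ geometric variables of mean $8N_2$. This sum has mean at most $32J\Lambda\le B/8$, so it exceeds $B$ with probability at most $1/8$. Together with Proposition \ref{prop:spread}, this proves the claim.
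\end{proof}

\begin{thm}\label{thm:inst}
Let $\E$ satisfy \eqref{lip}, let $\eps\in(0,1]$, and let the evaluation errors be at most $\eps/12$. The method of Section \ref{sec:dyn} stops almost surely, after an expected number of at most $CJ^7\Lambda$ evaluations. Its output is always an $\eps$-solution, and $|u-\min\OE|\le\eps$.
\end{thm}

\begin{proof}
The pivot is uniform in $R$, so \eqref{K} holds with probability at least $1/2$. By Proposition \ref{prop:round}, a round with $B\ge B_*$ multiplies the expected number of living particles by at most $1-\frac12\cdot\frac34\cdot\frac1{16}=1-\frac3{128}$. We have $90/128>\log2$. Given the past, a block of $30(d_1J+2)$ such rounds therefore leaves a survivor with probability at most $N_12^{-(d_1J+2)}=1/4$.

By Lemma \ref{lem:basic}, a block with budget $B$ costs at most $CJ^2B$. The first budget that reaches $B_*$ is at most $2B_*$. The expected total cost is thus at most
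\[
CJ^2B_*\Big(1+\sum_{i\ge0}2^i4^{-i}\Big)\le CJ^7\Lambda .
\]
The assertions on the output are in Lemma \ref{lem:basic}.
\end{proof}

\begin{thm}\label{thm:upper}
For $\E\in\CF(m,\omega)$ and $\eps\in(0,1]$ we have $\Lambda\le CJ\,\Phi(\eps)$. In particular, the upper bound in \eqref{main} holds, and the method attains it in expectation without knowing $m$ or $\omega$.
\end{thm}

\begin{proof}
Give each $x\in\GX$ a color $c$ such that $\OE(x)=\E(x,f_c(x))$, and let $\varphi(x)$ be a point of $\GY$ nearest to $f_c(x)$. Put
\[
\beta_j=\big(\omega(2^{-j})/h\big)^{d_2},\qquad a_j=\min\{m2^{jd_1},N_1\},\qquad e_j=\min\{m\beta_j,N_2\}.
\]
Taking $s=\max\{2^{-j},\eps\}$ in \eqref{Phi} shows that $a_je_j\le C\Phi(\eps)$ for all $j$. Let $j_0$ be the largest $j\le J$ with $m\beta_j\ge N_2$. It exists because $\omega(1)\ge1$. As patches, take the nonempty color classes inside the cells of level $j_0$. Then $|\CP|N_2\le a_{j_0}e_{j_0}$, and patches are active only at levels $j\ge j_0$.

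Let $j_0\le j<J$. By concavity, $m\beta_j\le2^{d_2}m\beta_{j+1}<2^{d_2}N_2$, so $m\beta_j\le2^{d_2}e_j$. For a cell $Q$ of level $j$ we have $\diam\varphi(P\cap Q)\le\omega(2^{-j})+h$ and $h\le\omega(2^{-j})$. Hence $b(Q,P)\le3^{d_2}\beta_j$. Moreover, $Q$ meets at most $m_j:=\min\{m,N_12^{-jd_1}\}$ patches. The contribution of level $j$ to \eqref{Lambda} is therefore at most
\[
2^{jd_1}m_j^2\,3^{d_2}\beta_j\le3^{d_2}a_j\,m\beta_j\le6^{d_2}a_je_j .
\]
Level $J$ contributes $N_1\le a_Je_J$. This proves the bound on $\Lambda$. To bound $\Cran$, stop the method at three times the resulting bound on its expected cost and use Markov's inequality.
\end{proof}

For $\omega(s)=Ls^\theta$ with $m$, $L$ and $\theta$ fixed, $\Phi(\eps)$ is comparable to $\max_{\eps\le s\le1}s^{-d_1}(s^\theta/\eps)^{d_2}$. This maximum is attained at an endpoint, so
\begin{equation}\label{holder}
\Phi(\eps)\asymp\max\big\{\eps^{-d_2},\ \eps^{-d_1-(1-\theta)d_2}\big\}.
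\end{equation}

\begin{rmk}
The gain depends on the players having opposite goals. The function $(2\eps-|x-x_0|-|y-y_0|)_+$ has a constant best response. Yet maximizing it over both variables, with $(x_0,y_0)$ unknown, takes of order $\eps^{-(d_1+d_2)}$ evaluations. So $\OE$ cannot be approximated uniformly at the cost of Theorem \ref{thm:upper}, although it can be minimized.
\end{rmk}

In the next two corollaries, $\widetilde O$ hides powers of $\log(1/\eps)$ and constants that depend on the fixed parameters. The conditions \eqref{growth} are the form that the growth hypotheses of \cite[Assumption 1(iv),(vi)]{BHQ} take on bounded domains.

\begin{cor}\label{cor:growth}
Let $\E\in\CF(1,Ls)$ have the branch $\bar y$, and let $x^*$ minimize $\OE$. Suppose that, for known $L$, $A$ and $\nu\in(0,1]$, and for all $x,y$,
\begin{equation}\label{growth}
|y-\bar y(x)|\le A\big(\OE(x)-\E(x,y)\big)^\nu,\qquad|x-x^*|\le A\big(\OE(x)-\OE(x^*)\big)^\nu .
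\end{equation}
Then an $\eps$-solution can be found with $\widetilde O(\eps^{-(1-\nu)\max\{d_1,d_2\}})$ expected evaluations.
\end{cor}

\begin{proof}
Any pair is a $1$-solution. Let $(\hat x,\hat y)$ be an $\eta$-solution and put $r=A\eta^\nu$. Choose a cube $\CX'\subset\CX$ of side $r_1=\min\{1,2r\}$ that contains all points of $\CX$ within $r$ of $\hat x$. Choose a cube $\CY'\subset\CY$ of side $r_2=\min\{1,2(1+2L)r\}$ that contains all points of $\CY$ within $(1+2L)r$ of $\hat y$. By \eqref{growth}, $x^*\in\CX'$ and $\bar y(\CX')\subset\CY'$.

Rescale both cubes to unit side and divide $\E$ by $r_2$. The result is in $\CF(1,Ls)$. A solution of the rescaled problem to accuracy $\min\{1,\eta/(2r_2)\}$ is an $\eta/2$-solution of the original one. By Theorems \ref{thm:inst} and \ref{thm:upper}, it costs $\widetilde O(\eta^{-(1-\nu)\max\{d_1,d_2\}})$. Repeat this $\lceil\log_2(1/\eps)\rceil$ times.
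\end{proof}

Now consider a game with $n$ alternating moves $z_1,\dots,z_n\in[0,1]^d$ and a payoff $V_n(z_1,\dots,z_n)$ that is $1$-Lipschitz in each move. Let $V_{i-1}=\min_{z_i}V_i$ for odd $i$ and $V_{i-1}=\max_{z_i}V_i$ for even $i$. The full game tree on an $\eps$-grid has of order $\eps^{-nd}$ leaves.

\begin{cor}\label{cor:depth}
Fix $n,d,m,L$. Suppose that for every even $i$ and all $z_1,\dots,z_{i-2}$, the function $(z_{i-1},z_i)\mapsto V_i$ belongs to $\CF(m,Ls)$. Then $V_0$ can be computed to within $\eps$ with $\widetilde O(\eps^{-d\lceil n/2\rceil})$ expected evaluations of $V_n$. The exponent is optimal.
\end{cor}

\begin{proof}
Let $i$ be even. By Theorems \ref{thm:inst} and \ref{thm:upper}, a value of $V_{i-2}$ is obtained to within $\eta$, with certainty, from an expected number $\widetilde O(\eta^{-d})$ of values of $V_i$, each known to within $\eta/12$. If $n$ is odd, a grid search gives $V_{n-1}$ to within $\eta$ at cost $O(\eta^{-d})$. Each call has a bounded conditional expected cost, so these bounds multiply.

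For optimality, let $V_n$ depend only on the odd moves. The hypothesis then holds with constant branches, and the problem is Lipschitz minimization in dimension $d\lceil n/2\rceil$ \cite{NY,Novak}.
\end{proof}

This is the order of the best case of alpha-beta pruning \cite{KM}, reached here without any move ordering being supplied.

\section{Lower bounds}\label{sec:lower}

Both lower bounds use one family of objectives. Let $\eps\le1/64$ and $a=2\eps$. Take points $x_1,\dots,x_k\in\CX$ at mutual distance at least $4a$. Let $W$ be a subset of the lattice
\[
W_0:=2a\{0,\dots,n_2-1\}^{d_2}\subset\CY,\qquad n_2:=\lfloor1/(2a)\rfloor+1 .
\]
For sets $A_1,\dots,A_k\subset W$, define
\[
g_i(y)=\max_{w\in A_i}(a-|y-w|)_+,\qquad
\E(x,y)=\min\Big\{a,\ \min_i\max\{|x-x_i|,\,g_i(y)\}\Big\},
\]
with $g_i=0$ if $A_i$ is empty. This function satisfies \eqref{lip}. Let $U_i=\{x:|x-x_i|<a\}$. Then $\E=\max\{|x-x_i|,g_i(y)\}$ on $U_i\times\CY$, and $\E=a$ elsewhere. We record three consequences.
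\begin{enumerate}[(a)]
\item Say that an evaluation \emph{probes} $(i,w)$ if $x\in U_i$ and $|y-w|<a$. An evaluation probes at most one pair. Its answer depends on the sets $A_1,\dots,A_k$ only through whether $w\in A_i$ for that pair.
\item If $A_i$ is empty and the other sets are not, then $\min\OE=0$ and $\OE=a$ outside $U_i$. So every $\eps$-solution has $\hat x\in U_i$.
\item Suppose that we can choose $w_i\in A_i$ for each nonempty $A_i$, and color these indices with $m$ colors, so that $|w_i-w_{i'}|\le\omega(|x_i-x_{i'}|/2)$ whenever $i$ and $i'$ have the same color. Then $\E\in\CF(m,\omega)$.
\end{enumerate}
To see (c), note that $U_i$ and $U_{i'}$ are at distance at least $|x_i-x_{i'}|/2$. For each color, the map equal to $w_i$ on $U_i$ therefore has modulus $\omega$. Extend each coordinate $f$ of this map by McShane's formula $\inf_{x'}\{f(x')+\omega(|x-x'|)\}$ \cite{McS}, and truncate it to $[0,1]$. This gives the branches, because $w_i$ is a best response on $U_i$, and at all remaining $x$ every $y$ is a best response.

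\begin{thm}\label{thm:lower}
For all $m$, all moduli $\omega$ and all $\eps\le1/64$, we have $\Cran(\eps)\ge c\,\Phi(\eps)$, where $c>0$ depends only on $d_1,d_2$.
\end{thm}

\begin{proof}
Fix $s\in[\eps,1]$ and put $\mu=\max\{1,\lfloor m/3\rfloor\}\ge m/5$.

\emph{The points $x_i$.} Let $r=\max\{4,\lfloor1/(16s)\rfloor\}$. Then $r\ge1/(32s)$ and $1/(2r)\ge\max\{4a,s/8\}$. Place in $\CX$ a family of $r^{d_1}$ cubes of side $1/(2r)$ at mutual distance at least $1/(2r)$. In each cube choose $m_1=\min\{\mu,\lceil(16r\eps)^{-d_1}\rceil\}$ points at mutual distance at least $4a$. The total number of points is
\[
k=r^{d_1}m_1\ge\max\big\{4,\ c\min\{ms^{-d_1},\eps^{-d_1}\}\big\}.
\]

\emph{The set $W$.} Let $\rho=\min\{1,\omega(s)/16\}$, so that $\rho\le\omega(s/16)$ by concavity. Let $q=\lfloor\rho/(2a)\rfloor+1\le n_2$. The lattice $W_0$ contains $\lfloor n_2/q\rfloor^{d_2}$ disjoint cubic blocks, each with $q^{d_2}$ points and diameter at most $\rho$. Let $W$ be the union of $m_2=\min\{\mu,\lfloor n_2/q\rfloor^{d_2}\}$ of them. Then
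\[
|W|\ge c\min\{m(\omega(s)/\eps)^{d_2},\eps^{-d_2}\}.
\]

\emph{The hidden replies.} In each cube, split the $m_1$ points into $\lceil m_1/\ell\rceil$ numbered groups of size at most $\ell:=\lceil m_2/2\rceil$. Draw $(w_1,\dots,w_k)$ uniformly among the elements of $W^k$ in which points of the same group receive different blocks. Given all the other coordinates, $w_i$ is uniform on a set of at least $|W|/2$ points.

Color $i$ by its group number together with the block of $w_i$. If $m\ge3$, there are at most $2m_1+m_2\le m$ colors. Otherwise there is only one. Two indices of the same color lie in different cubes and have replies in the same block. Hence $|w_i-w_{i'}|\le\omega(s/16)\le\omega(|x_i-x_{i'}|/2)$.

Let $\E^0$ be the objective with $A_i=\{w_i\}$ for all $i$. Let $\E^i$ be obtained from it by emptying $A_i$. By (c), all of these belong to $\CF(m,\omega)$.

\emph{The estimate.} Take a method that makes at most $T$ evaluations and succeeds with probability at least $2/3$. Run it on all these objectives with the same random bits. Let $\hat x^0$ be its output on $\E^0$, and let $t_i$ be the number of evaluations in $U_i\times\CY$ during that run. Put $t=|W|/16$.

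The run on $\E^i$ does not depend on $w_i$. So its first $\lfloor t\rfloor$ evaluations in $U_i\times\CY$ probe $(i,w_i)$ with probability at most $2t/|W|=1/8$. If they do not, and if $t_i\le t$, then by (a) the runs on $\E^0$ and $\E^i$ coincide. By (b),
\[
\tfrac23\le\tfrac18+\mathbb P(t_i>t)+\mathbb P(\hat x^0\in U_i).
\]
Average over $i$, using $\sum_it_i\le T$ and the disjointness of the sets $U_i$. This gives $\frac23\le\frac18+\frac T{kt}+\frac1k$. Since $k\ge4$, we obtain $T\ge k|W|/64$. It remains to maximize over $s$.
\end{proof}

Taking $m$ large gives $\Phi=\eps^{-(d_1+d_2)}$, which proves the last line of the table in the Introduction. The same value arises for $m=1$ and $\omega(s)=s/\eps$. So continuity of the best response does not help unless it is quantified.

\begin{thm}\label{thm:det}
Fix $m\ge1$, $L\ge1$ and $\theta\in(0,1]$. Let $\omega(s)=Ls^\theta$ and $\gamma=d_1+d_2-\min\{d_1/m,\theta d_2\}$. There are $c,C>0$, depending on $d_1,d_2,m,L,\theta$, such that for all sufficiently small $\eps$,
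\[
c\,\eps^{-\gamma}\le\Cdet(\eps)\le C\eps^{-\gamma}\log^C(1/\eps).
\]
\end{thm}

\begin{proof}
The upper bound is proved in the Appendix. If $\theta d_2\le d_1/m$, the lower bound follows from Theorem \ref{thm:lower} and \eqref{holder}. So assume $d_1/m<\theta d_2$.

Take $k\asymp\eps^{-d_1}$ points $x_i$, take $W=W_0$, and put $t=\lfloor|W|(2k)^{-1/m}\rfloor$. Since $d_1/m<d_2$, we have $t\asymp\eps^{-d_2+d_1/m}$. We answer a deterministic method as follows. For each $i$, the first $t$ distinct points $w$ for which $(i,w)$ is probed are declared to lie outside $A_i$. All other points are declared to lie in $A_i$. At the end of the run this defines sets $A_i$ with $|W\setminus A_i|\le t$, and they are consistent with all the answers.

An $m$-tuple of independent uniform points of $W$ misses a given $A_i$ with probability at most $(t/|W|)^m\le1/(2k)$. Hence some $m$-tuple meets every $A_i$. Its entries serve as $m$ constant branches, so the objective belongs to $\CF(m,\omega)$. This remains true if one of the sets $A_i$ is emptied.

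Suppose that the method makes fewer than $(k-1)t$ evaluations. Then at least two indices $i,i'$ have received no positive answer. Emptying $A_i$ or emptying $A_{i'}$ gives two admissible objectives, both consistent with the run. By (b), the output is wrong for at least one of them. Thus $\Cdet(\eps)\ge(k-1)t\ge c\,\eps^{-\gamma}$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:det}]
Here constants may depend on $d_1,d_2,m,L,\theta$, and evaluations are exact. We use the grids of Section \ref{sec:dyn}, but now $J$ is the least positive integer with $(J+1)2^{-J}\le\eps$. Put $D=md_2$. The map $F=(f_1,\dots,f_m):\CX\to[0,1]^D$ has modulus $\omega$. We search for $F$ with a counter that is partly reset whenever $x$ leaves a cell.

\emph{Step 1: boxes and tests.} Let $\ell=\lfloor J\min\{\theta,d_1/D\}\rfloor$, which is positive for small $\eps$. For $0\le i<\ell$, put $\eta_i=2^{-i}/\ell$. Let $j_i$ be the least $j\in\{0,\dots,J\}$ with $\omega(2^{-j})\le\eta_i$, or $j_i=J$ if there is none. The sequence $j_i$ is nondecreasing, and $2^{j_i}\le2(L\ell2^i)^{1/\theta}$. On any cell of level $j_i$, the values of $F$ have diameter at most $\eta_i$. (A cell of level $J$ is a single point.)

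To each word $\sigma$ of length at most $\ell$ in the digits $0,\dots,2^D-1$ we attach a cube $B_\sigma\subset\mathbb R^D$. The empty word gets $[0,1]^D$. If $\sigma$ has length $i<\ell$, cut $B_\sigma$ into $2^D$ cubes of half its side, and let $B_{\sigma e}$ be the closed $\eta_i$-neighborhood of the $e$-th one. The side lengths satisfy $S_{i+1}=S_i/2+2\eta_i$. So $2^{i+1}S_{i+1}=2^iS_i+4/\ell$, and $S_\ell=5\cdot2^{-\ell}$.

Fix a threshold $v$. To \emph{test} a word $w$ of length $\ell$ at $x\in\GX$, evaluate $\E(x,y)$ at all $y\in\GY$ within $h/2$ of one of the $m$ projections of $B_w$ to $\mathbb R^{d_2}$. This takes at most $C2^{(J-\ell)d_2}$ evaluations. The test is \emph{positive} if some value is at least $v$. By \eqref{lip},
\begin{equation}\label{test}\tag{A.1}
F(x)\in B_w\ \text{ and the test is negative}\quad\Longrightarrow\quad\OE(x)<v+h/2 .
\end{equation}

\emph{Step 2: the sweep.} Let $Q$ be a cell, and order its points so that each subcell is an interval. Regard words of length $\ell$ as integers in base $2^D$, with the first digit most significant. Start at the first point with the counter $w=0$. Repeatedly test $w$ at the current point.
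\begin{itemize}
\item If the test is negative, increase $w$ by one. If $w$ overflows, stop and report \emph{low}.
\item If the test is positive, move to the next point. If there is none, stop and report \emph{high}. If the move changes the cell of level $j_i$ for some $i<\ell$, take the least such $i$ and reset to zero all digits of $w$ after the first $i$.
\end{itemize}
A report of \emph{high} means that $\OE\ge v$ on $Q$. We claim that a report of \emph{low} implies $\min_Q\OE<v+h/2$.

Every word $w'$ below the counter has been tested with a negative result. Let $x(w')$ be the point at which this last happened. The following two properties hold throughout, for every $i<\ell$.
\begin{enumerate}[(i)]
\item If a word $w'$ below the counter has the same first $i$ digits as the counter, then $x(w')$ and the current point lie in the same cell of level $j_i$.
\item If two words $w',w''$ below the counter have the same first $i$ digits, then $x(w')$ and $x(w'')$ lie in the same cell of level $j_i$.
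\end{enumerate}
Consider first an increment from $w$ to $w+1$. It sets $x(w)$ equal to the current point, so (ii) follows from (i). Property (i) persists, because a word $w'\le w$ that shares its first $i$ digits with $w+1$ also shares them with $w$. Now consider a move. It can only lower the counter, so (ii) persists. If the move stays in the cell of level $j_i$, then the first $i$ digits are unchanged and (i) persists. If it leaves that cell, then all digits after the first $i$ become zero and (i) is vacuous.

At an overflow, $x(w)$ is defined and (ii) holds for all words of length $\ell$. Let $X_\sigma$ be the set of points $x(w)$ for which $w$ begins with $\sigma$. If $\sigma$ has length $i<\ell$, then $\diam F(X_\sigma)\le\eta_i$ by (ii). Suppose that $F(X_\sigma)\subset B_\sigma$. Choose a digit $e$ such that the $e$-th subcube of $B_\sigma$ meets $F(X_\sigma)$. Then $F(X_{\sigma e})\subset F(X_\sigma)\subset B_{\sigma e}$. Starting from the empty word, we reach a word $w$ of length $\ell$ with $F(x(w))\in B_w$. The claim now follows from \eqref{test}.

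\emph{Step 3: the cost of a sweep.} There are at most $N_1$ positive tests. The number of negative tests is at most $2^{\ell D}$ plus the total decrease of the counter. A reset with index $i$ lowers the counter by less than $2^{(\ell-i)D}$, and it occurs at most $2^{j_id_1}$ times. By the choice of $\ell$,
\[
2^{id_1/\theta+(\ell-i)D}\le\max\{2^{\ell d_1/\theta},2^{\ell D}\}\le N_1\qquad(0\le i\le\ell).
\]
So there are at most $C\ell^{1+d_1/\theta}N_1$ tests. Since $\ell d_2\ge J\min\{\theta d_2,d_1/m\}-d_2$, a sweep costs at most $CJ^{1+d_1/\theta}2^{J\gamma}$ evaluations.

\emph{Step 4: locating the solution.} All values of $\E$ lie within $2$ of $\E(0,0)$. For any cell $Q$, bisection on $v$ with $O(J)$ sweeps therefore yields a number $v(Q)$ with $v(Q)\le\min_Q\OE\le v(Q)+h$. Start at the cell $\GX$ and pass $J$ times to a child with the smallest $v(\cdot)$. Each step raises the minimum of $\OE$ over the current cell by at most $h$. We end at a point $\hat x$ with $\OE(\hat x)\le\min\OE+(J+1)h\le\min\OE+\eps$. A scan of $\GY$ at $\hat x$ gives $\hat y$, at cost $N_2\le C2^{J\gamma}$. In total we have used $O(J^2)$ sweeps. Since $2^J\le C\eps^{-1}\log(1/\eps)$, the proof is complete.
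\end{proof}

\end{document}
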